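\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mixed and Max-Affine Regression with Many Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
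We study generalized linear models with Gaussian features, many signals and latent variables, whose output function is convex. Max-affine regression and mixed linear regression are both of this kind. A maximum of $L$ affine functions on $\reals^p$ has about $Lp$ parameters. We show that, when the slopes are bounded, it can nevertheless be learned to any fixed prediction error from $n=p\cdot\mathrm{polylog}(L)$ observations, in time polynomial in $n$ and $p$. No separation or balance between the pieces is needed, and the same bound holds for arbitrary mixtures of such functions. Together with a lower bound, this determines when consistent prediction is possible: for $L\le e^p$, the minimax risk vanishes if and only if $n/p$ outgrows every power of $2+\log L$.

We also compare our estimator with the Bayes estimator, one model at a time, in the high-dimensional limit with Gaussian signals. Without knowing the output function, it achieves at sampling ratio $\delta=n/p$ at most four times the Bayes risk at ratio $c\sigma^2\sqrt{\delta}$, where $\sigma^2$ is the noise variance and $c$ is an absolute constant. The gap between the statistical and the computational sampling ratio is thus at most quadratic, whatever the number of signals. Both results rest on an inequality that bounds the covariance of the gradient of a convex function by its mean Hessian.
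\end{abstract}

\noindent\textbf{Keywords:} Max-Affine Regression, Mixed Linear Regression, Convex Regression, Spectral Methods, Statistical-Computational Gaps

\section{Introduction}

We consider the matrix generalized linear model (matrix GLM) of \citet{TV23}, with additive noise. The columns of an unknown matrix $B$ with $p$ rows are the signals, and we observe
\begin{equation}
Y_i=q(B^\top X_i,\Psi_i)+\xi_i,\qquad i\in[n], \label{eq:model}
\end{equation}
together with the features $X_i\in\reals^p$. The latent variables $\Psi_i$ and the noise $\xi_i$ are hidden. We call the model \emph{convex} if $q$ is convex in its first argument. Our goal is to predict the response at a new feature vector when $n$ is roughly proportional to $p$, with no restriction on the number of signals. The two main examples of \citet{TV23} are convex.

\subsection{Max-Affine Regression}

In max-affine regression (MAR) there is no latent variable, and $Y_i=\varphi(X_i)+\xi_i$ with
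\begin{equation}
\varphi(x)=\max_{l\in[L]}\big\{\ip{x}{\beta^{(l)}}+b_l\big\}. \label{eq:MAR}
\end{equation}
The model is a parametric substitute for convex regression \citep{MB09}, and it approaches the nonparametric problem as $L$ grows. Counting parameters suggests that the sample size must grow like $Lp$. This is, up to logarithms, the order of the risk bounds for least squares \citep{Bal16}, and the guarantees for efficient algorithms are polynomial in $L$ \citep{GPGR22,Zho26}. On this view, a sample of size close to $p$ supports only a few pieces.

\subsection{Mixed Linear Regression}

In mixed linear regression (MLR), $\Psi_i$ is a hidden label and $Y_i=\ip{X_i}{\beta^{(\Psi_i)}}+\xi_i$. The conditional mean says little about a mixture, so we predict $\E[f(Y)\mid X]$ for an arbitrary Lipschitz function $f$. These quantities determine the conditional law of $Y$. We treat MLR and MAR together, by letting each value of the latent variable select its own max-affine function.

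\subsection{Approximate Message Passing}

\citet{TV23} designed an approximate message passing (AMP) algorithm for the matrix GLM and computed its limiting error when $n/p\to\delta$ and the number of signals is fixed. Their optimal denoisers use the output function and the prior. In their simulations the algorithm stalls on symmetric models, such as MAR with exchangeable slopes and equal intercepts.

That analysis leaves two basic questions open. How large must $\delta$ be as the number of signals grows? And how far can efficient estimators fall behind the Bayes estimator? For general output functions the second gap is believed to be unbounded, since some single-index models appear to need $n\gg p$ for any efficient method \citep{DLB25}. We address both questions for convex models.

\subsection{Main Contributions}

We analyze one estimator, which finds a subspace by a spectral method and then fits a polynomial on that subspace.

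Theorem~\ref{thm:upper} shows that for any mixture of max-affine functions with at most $L$ pieces each, it reaches mean-squared error $\eps$ once
\[
n\ \ge\ p\,(2+\eps\log L)^{C/\eps}+(2+\eps\log L)^{C/\eps^2}.
\]
The number of mixture components does not enter. For fixed $\eps$, a function with $\exp(p^{o(1)})$ pieces is therefore learned in polynomial time from $p^{1+o(1)}$ observations. To our knowledge, earlier bounds were either at least linear in $L$ or of the form $p^{O(1/\eps)}$, even for estimators with unlimited running time.

Theorem~\ref{thm:lower} shows that a power of $\log L$ is necessary, with an exponent that diverges as $\eps\to0$. Corollary~\ref{cor:iff} combines the two theorems into a necessary and sufficient condition for consistent prediction in MAR, valid for all sequences $(n,p,L)$.

Theorem~\ref{thm:bayes} concerns a fixed convex model in the limit $n/p\to\delta$. It bounds the risk of our estimator by four times the Bayes risk at ratio $c\sigma^2\sqrt\delta$. The constants do not depend on the number of signals, their correlations or the mixing proportions, and symmetric models are included.

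These results have limits. They concern prediction and the distance from each signal to the estimated subspace, and the fitted function is a polynomial. For small $\eps$ we locate the exponent of $\log L$ only between $c/\sqrt\eps$ and $C/\eps$. The features are standard Gaussian. Mixture-of-experts, the third example of \citet{TV23}, is not convex and is not covered.

\paragraph{Technical Ideas.} Let $\Gamma$ be the second moment matrix of the gradient of the noiseless response. It bounds the Fisher information, and so limits what any estimator can learn. A spectral method sees a different matrix, namely a mean Hessian. We prove that $\Cov(\nabla F)\preceq2K\,\E\nabla^2F$ for every convex $K$-Lipschitz function $F$ of a Gaussian vector (Lemma~\ref{lem:convex}). After one fixed preprocessing of the response, the mean Hessian then dominates $\Gamma$.

It remains to show that directions on which $\Gamma$ is small can be discarded, however many there are. As in the junta theorem of \citet{Fri98}, we remove high degrees using the gradient and control low degrees by hypercontractivity. The number of pieces enters only through a maximum of $L$ low-degree polynomials, which costs a power of $\log L$. The lower bounds use the van Trees inequality \citep{GL95} and a local asymptotic normality argument for one row of $B$. The hard instance is a spherical spin glass in a strong external field, the regime of topology trivialization studied by \citet{FL14}.

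\subsection{Other Related Work}

\paragraph{Spectral methods.} Estimating a subspace from a response-weighted covariance goes back to \citet{Li92}. \citet{Vem10} used convexity to show that principal components find the relevant directions of a convex set. Spectral initializers were given for MLR by \citet{YCS14} and for MAR by \citet{GPGR22}. For a fixed number of signals, exact spectral and AMP thresholds are known \citep{ZMV22,Tro25,KZM25,KMP26}. \citet{DKLM26a} show that a spectral method attains optimal rates in a class of hierarchical multi-index models, and \citet{DKLM26b} study when the statistical-computational gap becomes large. Theorem~\ref{thm:bayes} is less precise than an exact threshold, but it is uniform over all convex models.

\paragraph{Many signals.} \citet{Zho26} recovers the parameters of MAR in time polynomial in $p$ and $L$, under a separation condition. \citet{DK24} estimate the density of a noisy MLR model in time polynomial in the dimension and the number of components. Lipschitz convex functions can be learned to mean-squared error $\eps$ from $p^{O(1/\eps)}$ observations; see \citet{FMMN25}, who also prove a lower bound for correlational statistical queries.

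\paragraph{Low-dimensional approximation.} Truncating the spectrum of a gradient covariance is a known way to reduce dimension \citep{DMN21}, and the size of the set of gradients was used as a measure of complexity by \citet{Eld18}. \citet{DNOS24} and \citet{Nad26} approximate the supremum of a Gaussian process by a maximum of boundedly many terms. Their error is relative to the expected supremum, which may be of order $\sqrt{\log L}$, and their bounds are exponential in a power of the inverse relative error. They therefore do not give a polylogarithmic dependence on $L$ at fixed absolute error.

\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_s$ for the $L^s$ norm of a random variable. A function on $\reals^p$ is identified with its value at $X\sim\normal(0,I_p)$. The order on symmetric matrices is $\preceq$, and $P_U$ is the orthogonal projection onto a subspace $U$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

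\paragraph{Gaussian analysis.} Let $(\He_\alpha)$ be the orthonormal Hermite polynomials in some orthonormal coordinate system. We use Gaussian concentration and the following facts \citep{Jan97,BLM13}. If $\varphi=\sum_\alpha c_\alpha\He_\alpha$ is Lipschitz, then
\begin{equation}
\partial_j\varphi=\sum_\alpha\sqrt{\alpha_j}\,c_\alpha\He_{\alpha-e_j},\qquad
\Var(\varphi)\le\sum_\alpha|\alpha|\,c_\alpha^2=\E\|\nabla\varphi\|^2. \label{eq:hermite}
\end{equation}
A polynomial $g$ of degree at most $k$ satisfies the hypercontractive inequality
\begin{equation}
\|g\|_s\le(s-1)^{k/2}\|g\|_2,\qquad s\ge2. \label{eq:hyper}
\end{equation}
We also need the Sudakov--Fernique inequality with means \citep{Cha05}. If two finite Gaussian families $(A_u)$ and $(A'_u)$ satisfy $\E A_u=\E A'_u$ and $\Var(A_u-A_v)\le\Var(A'_u-A'_v)$ for all $u,v$, then $\E\max_uA_u\le\E\max_uA'_u$.

\subsection{Model Assumptions}

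The triples $(X_i,\Psi_i,\xi_i)$ are i.i.d.\ copies of $(X,\Psi,\xi)$. The three components are independent, with $X\sim\normal(0,I_p)$ and $\xi\sim\normal(0,\sigma^2)$ for some $\sigma\in(0,1]$. \citet{TV23} give the features variance $1/n$; our scaling keeps the response of order one as $n/p$ grows. Write $h(x,\psi)=q(B^\top x,\psi)$. We use two assumptions.

\medskip
\noindent\textbf{(A1)} For every $\psi$, the function $h(\cdot,\psi)$ is convex and $K$-Lipschitz, and $|\E h(X,\psi)|\le K$.

\medskip
\noindent\textbf{(A2)} For every $\psi$, the function $h(\cdot,\psi)$ is a maximum of at most $L$ affine functions, whose slopes $\beta^{(l)}(\psi)$ have norm at most $1$.

\medskip
\noindent MLR satisfies (A2) with $L=1$ when its signals have norm at most $1$. Throughout, $f:\reals\to\reals$ is $1$-Lipschitz with $f(0)=0$, and the target is
\[
\varphi_f(x)=\E f\big(h(x,\Psi)+\xi\big).
\]
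For MAR and $f(y)=y$, this is the function \eqref{eq:MAR}.

\section{A Spectral Estimator for the Convex Matrix GLM}

\paragraph{Algorithm.} The parameters are a dimension $D\le p$ and a degree $k$. We may discard an observation, so assume that $n$ is even. Let
\[
T(y)=y+\log(1+e^y),
\]
and let $\overline T(y)$ be $T(y)$ clipped to $[-\tau,\tau]$, where $\tau=\sqrt{n/p}$.
\begin{enumerate}
\item From the first half of the sample, form
\[
\widehat H=\frac2n\sum_{i\le n/2}\overline T(Y_i)\,(X_iX_i^\top-I_p).
\]
Let $U$ be the span of orthonormal eigenvectors for its $D$ largest eigenvalues. Write $x_U\in\reals^D$ for the coordinates of $P_Ux$ in this basis.
\item From the second half, compute
\[
\hphi_f(x)=\sum_{|\alpha|\le k}\widehat c_\alpha\He_\alpha(x_U),\qquad
\widehat c_\alpha=\frac2n\sum_{i>n/2}f(Y_i)\He_\alpha\big((X_i)_U\big).
\]
\end{enumerate}
There are at most $(D+1)^k$ coefficients. We will take $(D+1)^k\le n$, so the number of arithmetic operations is bounded by a fixed polynomial in $n$ and $p$.

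\paragraph{Main result.} The first theorem holds at every sample size and dimension.

\begin{theorem}\label{thm:upper}
Assume (A1) with $K=1$, and (A2). For all $k\ge1$ and $1\le D\le\min\{p,n/p\}$,
\begin{equation}
\E\|\hphi_f-\varphi_f\|_2^2\ \le\ \frac1k+\frac{Ce^k}{D^{1/4}}\Big(1+\frac{\log L}{k}\Big)^{k/2}+\frac{C(6D)^k}{n}. \label{eq:risk}
\end{equation}
For $D=p$, the bound holds for every $n$ and without the second term. In particular, let $\eps\in(0,1]$ and $\Lambda=2+\eps\log L$. If
\begin{equation}
n\ \ge\ p\,\Lambda^{C/\eps}+\Lambda^{C/\eps^2}, \label{eq:samples}
\end{equation}
then there are $D$ and $k$, depending only on $(\eps,p,L)$, such that $(D+1)^k\le n$ and the risk is at most $\eps$.
\end{theorem}

The proof is given in Sections~\ref{sec:spectral} and~\ref{sec:upper}.

\subsection{The Condition for Consistency}

Let $\cM(p,L)$ be the class of functions \eqref{eq:MAR} with $\max_l\|\beta^{(l)}\|\le1$ and $|\E\varphi(X)|\le1$. The minimax risk of MAR is
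\[
R(n,p,L)=\inf_{\hphi}\ \sup_{\varphi\in\cM(p,L)}\E\|\hphi-\varphi\|_2^2,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
1) Let $k\ge1$ and $N\ge3$ be integers with $N\log(8k)\le\min\{p,\log L\}$. If $n\le\sigma^2p\,(N/k)^k$, then $R(n,p,L)\ge c/k^2$.

2) If $L\ge2$ and $0<\delta\le\sigma^2L$, then
$\liminf_{p\to\infty}R(\lfloor\delta p\rfloor,p,L)\ge c/\log(2+\delta/\sigma^2)$.
\end{theorem}

For small fixed $\eps$ and large $L\le e^p$, the first part shows that risk $\eps$ requires $n\ge\sigma^2p(\log L)^{c/\sqrt\eps}$. The second part shows that the exponential dependence on $1/\eps$ in the first term of \eqref{eq:samples} is necessary. Indeed, for fixed $\sigma$ and $\log L\asymp1/\eps$, the least sampling ratio that gives risk $\eps$ as $p\to\infty$ is $e^{\Theta(1/\eps)}$.

\begin{corollary}\label{cor:iff}
Fix $\sigma\in(0,1]$. Along any sequence of triples $(n,p,L)$,
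\[
R(n,p,L)\to0\qquad\Longleftrightarrow\qquad\frac{\log(n/p)}{\log\big(2+\min\{p,\log L\}\big)}\to\infty .
\]
When this holds, the polynomial-time estimator above is uniformly consistent for a suitable choice of $D$ and $k$.
\end{corollary}

Both statements are proved in Section~\ref{sec:lower}.

\section{Comparison with the Bayes Estimator}

We now turn to the asymptotic setting of \citet{TV23}. Fix $r\ge1$, let $Z\sim\normal(0,I_r)$, and fix $q$ and the law of $\Psi$. Assume that each $q(\cdot,\psi)$ is convex and $1$-Lipschitz on $\reals^r$, with $|\E q(Z,\psi)|\le1$. It need not be piecewise affine. Let $B\in\reals^{p\times r}$ have i.i.d.\ $\normal(0,1/p)$ entries, independent of everything else. Correlated signals are covered by absorbing their covariance into $q$. We take $n=\lfloor\delta p\rfloor$ and let $p\to\infty$.

For a Lipschitz function $F:\reals^r\to\reals$ and a fresh feature vector $X$, the asymptotic Bayes risk is
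\[
\mmse_F(\delta)=\liminf_{p\to\infty}\ \E\,\Var\big(F(B^\top X)\,\big|\,X,(X_i,Y_i)_{i\le n}\big).
\]
We describe both this risk and that of our estimator through a Gaussian channel in dimension $r$. For $0\preceq V\preceq I_r$ and independent $G,G'\sim\normal(0,I_r)$, let
\[
\cR_F(V)=\E\,\Var\Big(F\big((I_r-V)^{1/2}G+V^{1/2}G'\big)\,\Big|\,G\Big).
\]
This is the error in predicting $F(Z)$ when $Z$ is known up to a Gaussian error of covariance $V$. Define
\[
\Gamma_q=\E\big[\nabla q(Z,\Psi)\nabla q(Z,\Psi)^\top\big],\qquad V(t)=(I_r+t\,\Gamma_q)^{-1},
\]
where the gradient is taken in the first argument.

\begin{theorem}\label{thm:bayes}
There is an absolute constant $c>0$ such that the following hold for every model as above.

1) For every Lipschitz $F$ and every $\delta>0$, we have $\mmse_F(\delta)\ge\cR_F\big(V(\delta/\sigma^2)\big)$.

2) Let $\delta\ge2$ and $D=\lfloor\delta/2\rfloor$. For every Lipschitz $F$,
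\[
\limsup_{p\to\infty}\ \E\,\Var\big(F(B^\top X)\,\big|\,B,U,P_UX\big)\ \le\ 4\,\cR_F\big(V(c\sqrt\delta)\big).
\]

3) With the same $\delta$ and $D$, let $k=\lceil\log\log n\rceil$ and $F(z)=\E f(q(z,\Psi)+\xi)$, so that $\varphi_f(x)=F(B^\top x)$. Then
\[
\limsup_{p\to\infty}\ \E\|\hphi_f-\varphi_f\|_2^2\ \le\ 4\,\mmse_F\big(c\sigma^2\sqrt\delta\big).
\]
\end{theorem}

The proof is given in Section~\ref{sec:bayes}. The estimator in part 3 uses neither $r$, $q$, $\sigma$ nor the law of $\Psi$. In MAR, for instance, it needs no estimate of the intercepts. The Bayes estimator knows all of these and may take unlimited time.

\paragraph{Estimating the signals.} Take $F(z)=\ip{a}{z}$ and $\beta=Ba$. Then $\mmse_F$ is the asymptotic minimum mean-squared error for the signal $\beta$, and the expectation in part 2 equals $\E\,\mathrm{dist}(\beta,U)^2$. So the mean-squared distance from each signal to $U$ is asymptotically at most four times its Bayes error at ratio $c\sigma^2\sqrt\delta$.

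\paragraph{The square root.} We do not prove a computational lower bound, but the following example suggests that $\sqrt\delta$ cannot be replaced by a larger power. For $q(z)=\max_l|z_l|-\E\max_l|Z_l|$, symmetry gives $\E[Z\mid Y]=0$ and $\E[ZZ^\top-I_r\mid Y]=g(Y)I_r$, where $\|g(Y)\|_2=O(r^{-1}\log r)$. The threshold formula of \citet{Tro25} then indicates that AMP needs $\delta\gtrsim r^2/\log^2r$, although the model has only $rp$ parameters.

\section{Proofs}

\subsection{Analysis of the Spectral Step}\label{sec:spectral}

\begin{lemma}\label{lem:convex}
If $F:\reals^p\to\reals$ is convex and $K$-Lipschitz, then
\[
\Cov\big(\nabla F(X)\big)\ \preceq\ 2K\,\E\big[F(X)(XX^\top-I_p)\big].
\]
\end{lemma}

\begin{proof}
Convolving $F$ with $\normal(0,sI_p)$ preserves the hypotheses. As $s\to0$, the convolutions converge uniformly to $F$, and their gradients converge boundedly and almost everywhere. We may thus assume that $F$ is smooth, with bounded Hessian $M\succeq0$. The expectation on the right then equals $\E M$.

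Fix $v\in\reals^p$ and $m\ge1$. Let $g_j$ be the degree-$j$ Hermite component of $\ip{v}{\nabla F}$, and set
\[
g=\sum_{j=1}^mg_j,\qquad w=\sum_{j=1}^m\frac{\nabla g_j}{j}.
\]
By \eqref{eq:hermite},
\begin{equation}
\E\|w\|^2=\sum_{j=1}^m\frac{\|g_j\|_2^2}{j}\le\|g\|_2^2,\qquad
\E\|\nabla w\|_F^2=\sum_{j=1}^m\frac{j-1}{j}\|g_j\|_2^2\le\|g\|_2^2. \label{eq:w}
\end{equation}
Since $\ip{x}{\nabla g_j}-\Delta g_j=jg_j$, we have $\ip{x}{w}-\operatorname{div}w=g$. Gaussian integration by parts gives $\E[ug]=\E\ip{\nabla u}{w}$ whenever $u$ is smooth and $u,\nabla u$ grow at most polynomially.

We apply this identity twice. With $u=\ip{v}{\nabla F}$, the Cauchy--Schwarz inequality for $M\succeq0$ gives
\[
\|g\|_2^2=\E[v^\top Mw]\le\big(\E[v^\top Mv]\big)^{1/2}\big(\E[w^\top Mw]\big)^{1/2}.
\]
With $u=\ip{\nabla F}{w}$, the bound $\|\nabla F\|\le K$ and \eqref{eq:w} give
\[
\E[w^\top Mw]=\E\ip{\nabla F}{\,gw-(\nabla w)w}\le2K\|g\|_2^2.
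\]
Together these yield $\|g\|_2^2\le2K\,\E[v^\top Mv]$. As $m\to\infty$, the left side tends to $\Var\ip{v}{\nabla F}$.
\end{proof}

Define the $p\times p$ matrices
\[
\Gamma=\E\big[\nabla h(X,\Psi)\nabla h(X,\Psi)^\top\big],\qquad H=\E\big[T(Y)(XX^\top-I_p)\big].
\]
Lemma~\ref{lem:convex} controls the fluctuations of the gradient for each $\psi$. The curvature of $T$ controls its mean.

\begin{lemma}\label{lem:dominate}
Under (A1) with $K=2$, we have $\Gamma\preceq CH$.
\end{lemma}

\begin{proof}
Both matrices are averages over $\Psi$, so we may fix $\psi$ and write $F=h(\cdot,\psi)$. As above, we may assume that $F$ is smooth with bounded Hessian. Fix $v$, and put $g=\ip{v}{\nabla F}$ and $t=T''(F+\xi)$. We have $T'\ge1$ and $0<t\le1/4$. Integrating by parts twice and using Lemma~\ref{lem:convex},
\[
v^\top Hv=\E\big[T'(F+\xi)\,v^\top\nabla^2F\,v\big]+\E[tg^2]\ \ge\ \tfrac14\Var(g)+\E[tg^2].
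\]
Hence $\Var(g)\le4v^\top Hv$, and
\[
(\E g)^2\,\E t\ \le\ 2\E[tg^2]+2\E\big[t(g-\E g)^2\big]\ \le\ 2\E[tg^2]+\tfrac12\Var(g)\ \le\ 2v^\top Hv.
\]
By (A1) and \eqref{eq:hermite}, $\E(F+\xi)^2\le C$. Since $T''$ is positive and continuous, this gives $\E t\ge c$. Therefore $v^\top\Gamma v=\Var(g)+(\E g)^2\le Cv^\top Hv$.
\end{proof}

\begin{proposition}\label{prop:spectral}
Assume (A1) with $K=2$. Let $1\le D\le\min\{p,n/p\}$ and $P=I_p-P_U$. For every $t\ge1$,
\[
\Prob\big(\|P\Gamma P\|>Ct/\sqrt D\big)\le2e^{-tp}.
\]
\end{proposition}

\begin{proof}
Gaussian concentration gives $\|Y\|_4\le C$, and hence $\|T(Y)\|_4\le C$. Fix a unit vector $v$ and let $\chi=\ip{v}{X}^2-1$. The bias due to clipping satisfies
\[
\big|v^\top(\E\widehat H-H)v\big|\le\sqrt2\,\|T(Y)-\overline T(Y)\|_2\le\sqrt2\,\|T(Y)\|_4^2/\tau\le C\sqrt{p/n}.
\]
For $j\ge2$, the Cauchy--Schwarz inequality gives
\[
\E|\overline T(Y)\chi|^j\le\tau^{j-2}\,\|T(Y)\|_4^2\,(\E\chi^{2j})^{1/2}\le C\,j!\,(C\tau)^{j-2}.
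\]
By Bernstein's inequality \citep[Theorem~2.10]{BLM13}, with probability at least $1-2e^{-4tp}$,
\[
\big|v^\top(\widehat H-\E\widehat H)v\big|\le C\big(\sqrt{tp/n}+\tau tp/n\big)\le Ct\sqrt{p/n}.
\]
A union bound over a $1/4$-net of the sphere, of size at most $9^p$, shows that $\|\widehat H-H\|\le Ct/\sqrt D$ with probability at least $1-2e^{-tp}$.

If $D=p$, then $P=0$ and there is nothing to prove. Otherwise, Bessel's inequality gives $\|H\|_F\le\sqrt2\|T(Y)\|_2\le C$, so the $(D+1)$th largest eigenvalue satisfies $\lambda_{D+1}(H)\le C/\sqrt D$. For a unit vector $v\perp U$, Weyl's inequality gives
\[
v^\top Hv\le\lambda_{D+1}(\widehat H)+\|\widehat H-H\|\le\lambda_{D+1}(H)+2\|\widehat H-H\|.
\]
Lemma~\ref{lem:dominate} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The Poincar\'e inequality bounds the loss from discarding $U^\perp$ by the trace of $P\Gamma P$. That trace can be of order one when there are many pieces. The next lemma needs only the operator norm.

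\begin{lemma}\label{lem:junta}
Assume (A2). Let $U$ be a fixed subspace, $P=I_p-P_U$ and $\eta=\|P\Gamma P\|$. Let $\varphi_{U,k}$ be the $L^2$ projection of $\varphi_f$ onto the polynomials of degree at most $k$ in $x_U$. Then
\[
\|\varphi_f-\varphi_{U,k}\|_2^2\ \le\ \frac1k+e^k\Big(1+\frac{\log L}{k}\Big)^{k/2}\sqrt\eta.
\]
\end{lemma}

\begin{proof}
Let $\bar f(y)=\E f(y+\xi)$. Then $|\bar f'|\le1$, and for almost every $x$,
\begin{equation}
\nabla\varphi_f(x)=\E\big[\bar f'(h(x,\Psi))\,\nabla h(x,\Psi)\big]. \label{eq:grad}
\end{equation}
In particular $\|\nabla\varphi_f\|\le1$, and $\E[\nabla\varphi_f\nabla\varphi_f^\top]\preceq\Gamma$ by Jensen's inequality.

Expand $\varphi_f=\sum_\alpha c_\alpha\He_\alpha$ in coordinates adapted to $U\oplus U^\perp$, and let $\alpha^\perp$ be the part of $\alpha$ that belongs to $U^\perp$. Let $Q$ be the projection of the vector field $P\nabla\varphi_f$ onto polynomials of degree less than $k$. By \eqref{eq:hermite},
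\begin{equation}
\|\varphi_f-\varphi_{U,k}\|_2^2\le\sum_{|\alpha|>k}c_\alpha^2+\sum_{|\alpha|\le k}|\alpha^\perp|\,c_\alpha^2\le\frac1k+\E\|Q\|^2. \label{eq:split}
\end{equation}

For each $\psi$, the gradient $\nabla h(x,\psi)$ is one of the slopes $\beta^{(l)}(\psi)$ for almost every $x$. Since $Q$ is an orthogonal projection of $\nabla\varphi_f$, equation \eqref{eq:grad} gives
\begin{equation}
\E\|Q\|^2=\E\ip{\nabla\varphi_f}{Q}\le\E\max_{l}\big|\ip{\beta^{(l)}(\Psi)}{Q(X)}\big|. \label{eq:max}
\end{equation}
Condition on $\Psi=\psi$, which is independent of $X$. Each $g_l=\ip{\beta^{(l)}(\psi)}{Q}$ is the low-degree part of $\ip{P\beta^{(l)}(\psi)}{\nabla\varphi_f}$, so $\|g_l\|_2\le\sqrt\eta$. For $s\ge2$, inequality \eqref{eq:hyper} yields
\[
\E\max_l|g_l|\le\Big(\sum_l\|g_l\|_s^s\Big)^{1/s}\le L^{1/s}(s-1)^{k/2}\sqrt\eta.
\]
Take $s=2+k^{-1}\log L$, so that $L^{1/s}\le e^k$, and substitute into \eqref{eq:max} and \eqref{eq:split}.
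\end{proof}

To prove the theorem, condition on the first half of the sample. The $\widehat c_\alpha$ are then unbiased for the coefficients of $\varphi_{U,k}$. By \eqref{eq:hyper}, each has variance at most
\[
\frac2n\,\|f(Y)\|_4^2\,\|\He_\alpha\|_4^2\le\frac{C3^k}{n}.
\]
There are at most $(2D)^k$ of them, so
\begin{equation}
\E\|\hphi_f-\varphi_f\|_2^2\le\E\|\varphi_f-\varphi_{U,k}\|_2^2+C(6D)^k/n. \label{eq:stage2}
\end{equation}
Integrating the tail bound of Proposition~\ref{prop:spectral} gives $\E\sqrt\eta\le CD^{-1/4}$, and $\eta=0$ if $D=p$. Lemma~\ref{lem:junta} now gives \eqref{eq:risk}.

For the last claim, let $C_0\ge1$ be the constant in \eqref{eq:risk}, and take
\[
k=\lceil3/\eps\rceil,\qquad D_0=\big\lceil(3C_0e^k\Lambda^{k/2}/\eps)^4\big\rceil,\qquad D=\min\{p,D_0\}.
\]
Since $\Lambda\ge2$, we have $D_0\le\Lambda^{C/\eps}$ and $3C_0(6D_0)^k/\eps\le\Lambda^{C/\eps^2}$. Under \eqref{eq:samples} we therefore have $D\le n/p$ and $(D+1)^k\le n$, and each term of \eqref{eq:risk} is at most $\eps/3$. \qed

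\subsection{Proof of Theorem~\ref{thm:bayes}}\label{sec:bayes}

Let $F_j\in(\reals^r)^{\otimes j}$ be the symmetric tensor of degree-$j$ Hermite coefficients of $F$, normalized so that $\Var F(Z)=\sum_{j\ge1}\|F_j\|^2$. Two copies of $(I_r-V)^{1/2}G+V^{1/2}G'$ that are conditionally independent given $G$ have cross-covariance $I_r-V$. Mehler's formula therefore gives
\begin{equation}
\cR_F(V)=\sum_{j\ge1}\big\langle F_j,\big(I-(I_r-V)^{\otimes j}\big)F_j\big\rangle. \label{eq:mehler}
\end{equation}
In particular, $\cR_F$ is continuous and bounded by $\Var F(Z)$. We need to compare its values at matrices that do not commute.

\begin{lemma}\label{lem:compare}
If $0\preceq V,V'\preceq I_r$ and $V\preceq2V'$, then $\cR_F(V)\le4\cR_F(V')$.
\end{lemma}

\begin{proof}
On $(\reals^r)^{\otimes j}$, let $N(V)$ be the sum of the $j$ operators that apply $V$ to one tensor factor. The operators $N(V)$ and $I-(I_r-V)^{\otimes j}$ have a common eigenbasis. Their eigenvalues are $t=\sum_iv_i$ and $1-\prod_i(1-v_i)$, where $v_1,\dots,v_j$ are eigenvalues of $V$. With $\theta(t)=t/(1+t)$, we have
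\[
\theta(t)\le1-e^{-t}\le1-\prod_i(1-v_i)\le\min\{1,t\}\le2\theta(t).
\]
The function $\theta$ is operator monotone, because matrix inversion reverses order. Also $\theta(2t)\le2\theta(t)$. Hence
\[
I-(I_r-V)^{\otimes j}\preceq2\theta(N(V))\preceq2\theta(2N(V'))\preceq4\theta(N(V'))\preceq4\big(I-(I_r-V')^{\otimes j}\big).
\]
Substituting into \eqref{eq:mehler} proves the lemma.
\end{proof}

Below we use repeatedly that the square root of an expected conditional variance changes by at most $\|A-A'\|_2$ when the predicted variable $A$ is replaced by $A'$.

\paragraph{Proof of part 1.} By rotational invariance we may take $X=\|X\|e_1$. Let $B_j\in\reals^r$ denote the $j$th row of $B$, and put $z=\sqrt p\,B_1\sim\normal(0,I_r)$. Then $B^\top X=(\|X\|/\sqrt p)\,z$, so $\|F(B^\top X)-F(z)\|_2\to0$. It suffices to bound the Bayes risk for $F(z)$.

Revealing $B_2,\dots,B_p$ and $\Psi_1,\dots,\Psi_n$ can only lower this risk. These variables and the features are independent of $z$. The observations become
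\[
Y_i=q\big(\omega_i+X_{i1}z/\sqrt p,\ \Psi_i\big)+\xi_i,\qquad\omega_i=\sum_{j\ge2}X_{ij}B_j,
\]
where $\omega_i$ is known. Given $B_2,\dots,B_p$, the $\omega_i$ are i.i.d.\ centered Gaussian vectors whose covariance tends to $I_r$ in probability. Their law thus converges to $\normal(0,I_r)$ in total variation. Moreover, $\omega_i$ is independent of $(X_{i1},z,\Psi_i)$.

Let $J\in\reals^{n\times r}$ have rows $X_{i1}\nabla q(\omega_i,\Psi_i)/\sqrt p$. Since the gradients are bounded, the conditional law of large numbers gives $J^\top J\to\delta\Gamma_q$ in probability. Define remainders $\rho_i$ by
\[
Y_i=q(\omega_i,\Psi_i)+(Jz)_i+\rho_i/\sqrt p+\xi_i.
\]
We have $|\rho_i|\le2|X_{i1}|\,\|z\|$, and each $q(\cdot,\psi)$ is differentiable almost everywhere. Hence $\E[\rho_i^2\mid\omega_i=\omega]$ is at most $4r$ and tends to zero for almost every $\omega$. It follows that $\E\rho_i^2\to0$.

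Now compare this model with the linear model in which the $\rho_i$ are deleted. The total variation distance between the two joint laws of $z$, the known variables and $(Y_i)$ is at most $\sigma^{-1}\big((n/p)\,\E\rho_1^2\big)^{1/2}$, which tends to zero. The two Bayes risks therefore differ by $o(1)$ for bounded $F$, and by truncation also for Lipschitz $F$.

In the linear model, the posterior of $z$ is Gaussian with covariance $(I_r+J^\top J/\sigma^2)^{-1}$. The Bayes risk there is $\E\,\cR_F\big((I_r+J^\top J/\sigma^2)^{-1}\big)$, which converges to $\cR_F(V(\delta/\sigma^2))$.

\paragraph{Proof of part 2.} Write $B=O\Sigma^{1/2}$, where $O^\top O=I_r$ and $\Sigma=B^\top B$. We have $\E\|\Sigma^{1/2}-I_r\|_F^2\to0$. With probability tending to one, $h(x,\psi)=q(B^\top x,\psi)$ therefore satisfies (A1) with $K=2$. Its gradient matrix is $\Gamma=O\Gamma'O^\top$, where
\[
\Gamma'=\Sigma^{1/2}\,\E_{Z,\Psi}\big[\nabla q(\Sigma^{1/2}Z,\Psi)\nabla q(\Sigma^{1/2}Z,\Psi)^\top\big]\,\Sigma^{1/2}.
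\]
Since $\normal(0,\Sigma)$ tends to $\normal(0,I_r)$ in total variation, $\Gamma'\to\Gamma_q$ in probability.

Let $P=I_p-P_U$ and $V=O^\top PO$. Then $0\preceq V\preceq I_r$ and $\|V^{1/2}\Gamma'V^{1/2}\|=\|P\Gamma P\|$. Apply Proposition~\ref{prop:spectral} conditionally on $B$, with $t=1$. As $D\ge\delta/4$, there is an absolute $c>0$ such that, with probability tending to one,
\[
c\sqrt\delta\,\big\|V^{1/2}\Gamma_qV^{1/2}\big\|\le1.
\]
On this event $V^{1/2}(I_r+c\sqrt\delta\,\Gamma_q)V^{1/2}\preceq2I_r$, which is equivalent to $V\preceq2V(c\sqrt\delta)$.

Given $B$ and $U$, the vector $O^\top X$ is standard Gaussian, and its conditional covariance given $P_UX$ is $V$. By Lemma~\ref{lem:compare} and the boundedness of $\cR_F$,
\[
\E\,\Var\big(F(O^\top X)\,\big|\,B,U,P_UX\big)=\E\,\cR_F(V)\le4\cR_F\big(V(c\sqrt\delta)\big)+o(1).
\]
Finally, $\|F(B^\top X)-F(O^\top X)\|_2\to0$.

\paragraph{Proof of part 3.} Given $B$, the function $\varphi_f$ is $\|B\|$-Lipschitz. By \eqref{eq:hermite},
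\[
\E\|\varphi_f-\varphi_{U,k}\|_2^2\le\E\,\Var\big(F(B^\top X)\,\big|\,B,U,P_UX\big)+\E\|B\|^2/k.
\]
Also $\|f(Y)\|_4\le C(\sqrt r+\|B\|_F)$ given $B$, so \eqref{eq:stage2} holds with $C$ replaced by $Cr$. Since $k\to\infty$ and $(6D)^k/n\to0$, part 2 bounds the limiting risk by $4\cR_F(V(c\sqrt\delta))$. Part 1, applied at ratio $c\sigma^2\sqrt\delta$, completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}}\label{sec:lower}

Both parts of the theorem use a random function $\varphi$ that belongs to $\cM(p,L)$ outside an event of small probability $\pi$. Every member of the class has $L^2$ norm at most $\sqrt2$, so we may project any estimator onto the ball of that radius. The Cauchy--Schwarz inequality on the exceptional event then gives
\begin{equation}
R(n,p,L)\ \ge\ \inf_{\hphi}\E\|\hphi-\varphi\|_2^2-C\sqrt\pi\,\big(1+\E\|\varphi\|_2^4\big)^{1/2}. \label{eq:prior}
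\end{equation}

\paragraph{Proof of part 1.} The hypothesis implies $N\le p/2$. Put $m=p-N\ge p/2$, and write $x=(x',x'')\in\reals^N\times\reals^m$. Let $\cS$ be a $1/(2\sqrt k)$-net of the unit sphere of $\reals^N$, with
\[
|\cS|\le(1+4\sqrt k)^N\le(8k)^N\le\min\{L,e^p\}.
\]
Let $G$ be an $N^k\times m$ matrix with i.i.d.\ $\normal(0,1)$ entries. Set $\gamma=c_0/k$, where $c_0\le1/14$ is an absolute constant chosen at the end. Define
\[
\varphi_G(x)=\frac12\max_{u\in\cS}\Big\{\ip{u}{x'}+\frac{\gamma}{\sqrt m}\ip{u^{\otimes k}}{Gx''}\Big\}-\mu,
\]
where the constant $\mu$ makes the mean over $G$ and $X$ zero. The maximizer is almost surely unique, and we denote it by $u_G(x)$.

\emph{Step 1: membership in the class.} Let $\kappa=\max_{u\in\cS}\|G^\top u^{\otimes k}\|/\sqrt m$. This is a $1$-Lipschitz function of $G$, with mean at most $1+\sqrt{2\log|\cS|/m}\le3$. The slopes of $\varphi_G$ have norm at most $(1+\gamma\kappa)/2$. The map $G\mapsto\E_X\varphi_G(X)$ is centered and $\gamma$-Lipschitz. Gaussian concentration therefore shows that $\varphi_G\in\cM(p,L)$ outside an event of probability $\pi\le Ce^{-c/\gamma^2}$. Since $\|\varphi_G\|_2\le|\E_X\varphi_G|+(1+\gamma\kappa)/2$, it also gives $\E\|\varphi_G\|_2^4\le C$.

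\emph{Step 2: the maximizer stays close to the direction of $x'$.} Fix $x$, and put
\[
\rho=\|x'\|,\qquad a=x'/\rho,\qquad s=\|x''\|/\sqrt m.
\]
The process $A_u=\gamma\ip{u^{\otimes k}}{Gx''}/\sqrt m$ is centered Gaussian, with
\[
\Var(A_u-A_v)=2\gamma^2s^2\big(1-\ip{u}{v}^k\big)\le\gamma^2s^2k\,\|u-v\|^2.
\]
Because $\ip{u}{x'}=\rho-\rho\|u-a\|^2/2$, the point $u_*=u_G(x)$ maximizes $A_u-\rho\|u-a\|^2/2$ over $\cS$. Compare it with a net point nearest to $a$, and take expectations over $G$. This gives
\[
\frac\rho4\,\E\|u_*-a\|^2\le\E\max_{u\in\cS}\Big\{A_u-\frac\rho4\|u-a\|^2\Big\}+\frac{\rho}{8k}.
\]
By the Sudakov--Fernique inequality, with $g\sim\normal(0,I_N)$, the expected maximum is at most
\[
\E\sup_{u\in\reals^N}\Big\{\gamma s\sqrt k\,\ip{u-a}{g}-\frac\rho4\|u-a\|^2\Big\}=\frac{\gamma^2s^2kN}{\rho}.
\]
Since $\ip{u_*}{a}^k\ge1-\frac k2\|u_*-a\|^2$, we obtain
\[
\E\ip{u_*}{a}^k\ge\frac34-\frac{2\gamma^2k^2s^2N}{\rho^2}.
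\]
Now let $x$ be standard Gaussian. The variables $s$ and $\rho$ are independent. As $m\ge N\ge3$, we have $\E s\ge3/4$, $\E s^3\le2$ and $\E[N/\rho^2]\le3$. Hence
\begin{equation}
\E\big[s\ip{u_G(x)}{a}^k\big]\ge\frac9{16}-12c_0^2\ge\frac12. \label{eq:stable}
\end{equation}

\emph{Step 3: a van Trees argument.} Let $x$ be a fresh standard Gaussian point. Put $b=x''/\|x''\|$ and $W=a^{\otimes k}b^\top$, so that $\|W\|_F=1$. Write $\partial_W$ for the derivative with respect to $G$ in the direction $W$. The negative logarithmic derivative of the joint density of $G$ and the sample is
\[
\zeta=\ip{G}{W}-\sigma^{-2}\sum_{i=1}^n\xi_i\,\partial_W\varphi_G(X_i).
\]
When the sample is held fixed, an estimator $\hphi$ does not depend on $G$. Integration by parts in $G$ and \eqref{eq:stable} therefore give
\begin{equation}
\E\big[(\varphi_G(x)-\hphi(x))\,\zeta\big]=\E\,\partial_W\varphi_G(x)=\frac\gamma2\,\E\big[s\ip{u_G(x)}{a}^k\big]\ge\frac\gamma4. \label{eq:vT}
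\end{equation}

At a sample point, the derivative is
\[
\partial_W\varphi_G(X_i)=\frac{\gamma}{2\sqrt m}\,\ip{u_G(X_i)}{a}^k\,\ip{X_i''}{b}.
\]
The vector $a$ is uniform on the sphere and independent of $(G,X_i,b)$. For any unit vector $u$, we have $\E\ip{u}{a}^{2k}\le(2k-1)!!/N^k\le(k/N)^k$. The summands of $\zeta$ are uncorrelated, so
\[
\E\zeta^2\le1+\frac{n\gamma^2}{4\sigma^2m}\Big(\frac kN\Big)^k\le2.
\]
By \eqref{eq:vT} and the Cauchy--Schwarz inequality, $\E\|\hphi-\varphi_G\|_2^2\ge\gamma^2/32$. Step 1 and \eqref{eq:prior} give $R(n,p,L)\ge\gamma^2/32-Ce^{-c/\gamma^2}$. This is at least $\gamma^2/64$ when $c_0$ is small enough.

\paragraph{Proof of part 2.} Take $r=\max\{2,\lceil\delta/\sigma^2\rceil\}\le L$ and $q(z)=\frac12(\max_lz_l-\E\max_lZ_l)$. Then $\Gamma_q=I_r/(4r)$, so $V(\delta/\sigma^2)=vI_r$ with $v\ge4/5$. The maximum of $r$ independent standard Gaussians has variance of order $1/\log r$ \citep{Cha14}. Part 1 of Theorem~\ref{thm:bayes} and \eqref{eq:mehler} thus give
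\[
\mmse_q(\delta)\ge v\,\Var\,q(Z)\ge c/\log r.
\]
The function $\varphi(x)=q(B^\top x)$ belongs to $\cM(p,L)$ with probability tending to one, and $\E\|\varphi\|_2^4$ is bounded in $p$. The claim follows from \eqref{eq:prior}. \qed

\paragraph{Proof of Corollary~\ref{cor:iff}.} Put $M=2+\min\{p,\log L\}$. Suppose first that $\log(n/p)/\log M\to\infty$, and fix $\eps\in(0,1]$. Along the terms with $\log L\le p$, we have $\Lambda\le M$, so \eqref{eq:samples} eventually holds. Along the other terms, $M=2+p$, and we take $D=p$ and $k=\lceil2/\eps\rceil$. The risk is then at most $1/k+C(6p)^k/n$, which is eventually at most $\eps$. Letting $\eps$ decrease slowly enough gives uniform consistency.

Conversely, suppose that $n/p\le M^{j}$ along a subsequence, for some fixed integer $j\ge1$. Passing to a further subsequence, we may assume that $M$ is bounded or tends to infinity. If $M$ is bounded, then so is $n/p$. The class contains all linear functions with slope of norm at most $1$, so the classical bound for linear regression gives $R\ge c\min\{1,\sigma^2p/n\}$.

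If $M\to\infty$, take $k=j+1$ and $N=\lfloor(M-2)/\log(8k)\rfloor$. Eventually $N\ge3$ and $\sigma^2(N/k)^k\ge M^j$, so Theorem~\ref{thm:lower} gives $R\ge c/k^2$. In both cases $R$ does not tend to zero. \qed

{\small
\begin{thebibliography}{99}

\bibitem[Bal\'azs(2016)]{Bal16}
G.~Bal\'azs. \emph{Convex Regression: Theory, Practice, and Applications}. PhD thesis, University of Alberta, 2016.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chatterjee(2005)]{Cha05}
S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

\bibitem[Chatterjee(2014)]{Cha14}
S.~Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Damian et~al.(2025)]{DLB25}
A.~Damian, J.~D. Lee, and J.~Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. In \emph{NeurIPS}, 2025.

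\bibitem[De et~al.(2021)]{DMN21}
A.~De, E.~Mossel, and J.~Neeman. Robust testing of low-dimensional functions. In \emph{STOC}, 2021.

\bibitem[De et~al.(2024)]{DNOS24}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem[Defilippis et~al.(2026a)]{DKLM26a}
L.~Defilippis, F.~Krzakala, B.~Loureiro, and A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846, 2026a.

\bibitem[Defilippis et~al.(2026b)]{DKLM26b}
L.~Defilippis, F.~Krzakala, B.~Loureiro, and A.~Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026b.

\bibitem[Diakonikolas and Kane(2024)]{DK24}
I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

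\bibitem[Eldan(2018)]{Eld18}
R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28, 2018.

\bibitem[Ferreira~Pinto et~al.(2025)]{FMMN25}
R.~Ferreira~Pinto~Jr., C.~Marcussen, E.~Mossel, and S.~Nadimpalli. Learning and testing convex functions. arXiv preprint, 2025.

\bibitem[Friedgut(1998)]{Fri98}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.

\bibitem[Fyodorov and Le~Doussal(2014)]{FL14}
Y.~V. Fyodorov and P.~Le~Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{Journal of Statistical Physics}, 154, 2014.

\bibitem[Ghosh et~al.(2022)]{GPGR22}
A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Transactions on Information Theory}, 68, 2022.

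\bibitem[Gill and Levit(1995)]{GL95}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Janson(1997)]{Jan97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kova\v{c}evi\'c et~al.(2025)]{KZM25}
F.~Kova\v{c}evi\'c, Y.~Zhang, and M.~Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583, 2025.

\bibitem[Krzakala et~al.(2026)]{KMP26}
F.~Krzakala, P.~Mergny, and V.~Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.

\bibitem[Li(1992)]{Li92}
K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{Journal of the American Statistical Association}, 87, 1992.

\bibitem[Magnani and Boyd(2009)]{MB09}
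A.~Magnani and S.~P. Boyd. Convex piecewise-linear fitting. \emph{Optimization and Engineering}, 10, 2009.

\bibitem[Nadimpalli(2026)]{Nad26}
S.~Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

\bibitem[Tan and Venkataramanan(2023)]{TV23}
N.~Tan and R.~Venkataramanan. Mixed regression via approximate message passing. arXiv:2304.02229, 2023.

\bibitem[Troiani et~al.(2025)]{Tro25}
E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, and F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. In \emph{AISTATS}, 2025.

\bibitem[Vempala(2010)]{Vem10}
S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. In \emph{FOCS}, 2010.

\bibitem[Yi et~al.(2014)]{YCS14}
X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In \emph{ICML}, 2014.

\bibitem[Zhang et~al.(2022)]{ZMV22}
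Y.~Zhang, M.~Mondelli, and R.~Venkataramanan. Precise asymptotics for spectral methods in mixed generalized linear models. arXiv:2211.11368, 2022.

\bibitem[Zhou(2026)]{Zho26}
F.~Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

\end{thebibliography}
}

\end{document}
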